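# A converse convergence theorem for the extragradient method with analytic or generic operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a real-analytic operator with isolated zeros on an open convex subset of $\mathbb R^n$, $n\ge3$. We consider the extragradient method with exact or feasible inexact projections, for small step sizes and tolerances. We prove that it converges to a solution of the variational inequality on every polytope, and after every linear change of variables, if and only if $F$ is quasi-monotone or satisfies the Frobenius integrability condition. In the integrable case no Minty point or global potential is assumed, and convergence is deduced from Haefliger's theorem on analytic foliations. If neither condition holds, we construct coordinates, a polytope and an open set of starting points from which the extragradient method and several related methods, run with small steps, stay away from all solutions. One slack variable can replace the change of coordinates in this construction. For almost every affine perturbation of a continuously differentiable operator on the same domain, the necessary and sufficient condition is pseudo-monotonicity.

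## 1 Introduction

Let $U\subset\mathbb R^n$ be open and convex, let $F:U\to\mathbb R^n$ be continuous, and let $\mathcal C\subset U$ be nonempty, compact and convex. The variational inequality problem VIP$(F,\mathcal C)$ asks for $x^*\in\mathcal C$ such that
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\mathcal C.$$
Its solution set $\mathcal C^*$ is nonempty [11]. A point $x^*\in\mathcal C$ is a *Minty point* if $\langle F(x),x-x^*\rangle\ge0$ for all $x\in\mathcal C$.

Korpelevich [15] introduced the extragradient method for monotone operators. Much of the later work on this method and its variants weakens that hypothesis, to pseudo-monotonicity [11], to the existence of a Minty point [7, 16], or to a weak Minty condition [9]. Díaz Millán, Ferreira and Ugon [10] showed that, when every solution is a Minty point, both projections can be replaced by feasible inexact ones. Recent algorithms for non-monotone problems also rely on a Minty point [1], or else on a special feasible set [2]. All of these hypotheses are sufficient conditions. Here we ask what is necessary.

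Pseudo-monotonicity is useful because it is a property of the operator alone. It applies to every feasible set, and it passes to
$$F_M(x):=M^{\top}F(Mx),\qquad M\in\mathbb R^{n\times m}.$$
An invertible $M$ is a change of variables, and $M=[\,I\ \ 0\,]\in\mathbb R^{n\times(n+1)}$ adds one slack variable. Our aim is to find the operators for which the extragradient method works in this same generality.

The main result is Theorem 10. It shows that, for $n\ge3$ and $F$ analytic with isolated zeros, exactly one of the following holds.

1. **$F$ is quasi-monotone or integrable.** Integrable means that, near each point where it does not vanish, $F$ is a positive multiple of a gradient. In this case the inexact method, with small step size and tolerance, approaches the solution set for every $M$ and every compact convex feasible set. The whole sequence converges if $M$ is injective and the set is semialgebraic.
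2. **The method fails on a polytope.** This happens for some invertible $M$, and also for $M=[\,I\ \ 0\,]$. The failure holds for an open set of starting points, for every tolerance below one and for all sufficiently small step sizes.

For a generic $C^1$ operator the same alternative holds, and the first case reduces to pseudo-monotonicity (Corollary 11). In this sense the classical hypothesis is also necessary. If neither a change of variables nor a slack variable is allowed, we obtain only a partial converse (Remark 2).

The closest earlier results known to us are the following. Ostrowski and Schneider [18] showed that a matrix remains semistable under all positive definite scalings exactly when its Hermitian part is positive semidefinite. That result concerns one equilibrium of an unconstrained linear system. Hsieh, Mertikopoulos and Cevher [13] exhibited particular min-max problems on which extragradient-type methods are attracted to cycles. Hurwicz and Richter [14], following Ville, related integrability to the local absence of improving cycles. The quasi-monotone half of our sufficiency proof consists of known arguments [6, 8, 10, 16]. To our knowledge the necessity theorem, the convergence theorem for analytic integrable operators, and the resulting equivalence are new.

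Section 2 collects facts on quasi-monotone and integrable operators, and Section 3 recalls the feasible inexact projection. Convergence is proved in Section 4 and the counterexamples are built in Section 5. Section 6 contains the characterization. Section 7 gives examples, and Section 8 concludes.

## 2 Preliminaries

We write $F'$ for the Jacobian of $F$, $\mathcal P_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$, and $N_{\mathcal C}$ for the normal cone. Analytic means real-analytic. An operator with *isolated zeros* may have no zeros at all.

**Definition 1.** The operator $F$ is *pseudo-monotone* if, for all $x,y\in U$,
$$\langle F(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle F(y),y-x\rangle\ge0.\tag{1}$$
It is *quasi-monotone* if the same conclusion holds whenever $\langle F(x),y-x\rangle>0$.

The next lemma gathers known facts in the form we need; see [6] for items (i) and (ii), and [8] for the argument in item (iii).

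**Lemma 1.** *Let $n\ge2$ and let $F$ be $C^1$ with isolated zeros.*

*(i) If $F$ is not quasi-monotone, there are $x$ and $h$ with $F(x)\ne0$, $\langle F(x),h\rangle=0$ and $\langle h,F'(x)h\rangle<0$.*

*(ii) If $F$ is quasi-monotone, then (1) holds whenever $F(x)\neq0$ or $F'(x)$ is nonsingular.*

*(iii) If $F$ is quasi-monotone, every nonempty compact convex set $\mathcal C\subset U$ contains a Minty point.*

*Proof.* (i) There are $x$ and $h$ such that $\varphi(s):=\langle F(x+sh),h\rangle$ satisfies $\varphi(0)>0>\varphi(1)$. The zeros of $F$ are countable, so after a small translation the segment $[x,x+h]$ contains none of them. Write $h=h_s+\varphi(s)F/\|F\|^2$, with $F$ evaluated at $x+sh$, so that $h_s\perp F$. If the conclusion failed, there would be a constant $c$ with
$$\varphi'(s)=\langle h,F'(x+sh)h\rangle\ge\langle h_s,F'(x+sh)h_s\rangle-c|\varphi(s)|\ge-c|\varphi(s)|.$$
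Then $e^{cs}\varphi(s)$ is nondecreasing while it is positive. This gives $\varphi(1)>0$, a contradiction.

(ii) Let $\langle F(x),y-x\rangle\ge0$ and $y\ne x$. If $F(x)\ne0$, apply quasi-monotonicity to $x$ and $y+\varepsilon F(x)$, and let $\varepsilon\downarrow0$. If $F(x)=0$ and $F'(x)$ is nonsingular, the inverse function theorem gives $x_\varepsilon\to x$ with $F(x_\varepsilon)=\varepsilon(y-x)$. Apply quasi-monotonicity to $x_\varepsilon$ and $y$, and let $\varepsilon\downarrow0$.

(iii) By the Knaster–Kuratowski–Mazurkiewicz lemma and compactness, it suffices to show that every convex combination $x$ of points $y_1,\dots,y_l\in U$ satisfies $\langle F(y_i),y_i-x\rangle\ge0$ for some $i$. Suppose all these numbers are negative. They remain negative after a small common translation of the points, so we may assume $F(x)\ne0$. Some $i$ satisfies $\langle F(x),y_i-x\rangle\ge0$, and (ii) gives a contradiction. ∎

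We turn to the second class of operators.

**Definition 2.** For a $C^1$ operator $F$, let $\Theta$ be the array of functions
$$\Theta_{ijl}:=F_i(\partial_jF_l-\partial_lF_j)+F_j(\partial_lF_i-\partial_iF_l)+F_l(\partial_iF_j-\partial_jF_i).$$
We call $F$ *integrable* if $\Theta\equiv0$ on $U$, and *nowhere integrable* if $\Theta\ne0$ on a dense subset of $U$.

These functions are the coefficients of $\omega\wedge d\omega$, where $\omega=\sum_iF_i\,dx_i$. Hence, if $F(x)\ne0$, then $\Theta(x)=0$ exactly when the bilinear form $\langle h,F'(x)h'\rangle$ is symmetric on the hyperplane $F(x)^\perp$. For $n=3$, integrability reads $\langle F,\operatorname{curl}F\rangle\equiv0$.

We use the following three published results.

**Theorem 2.**

*(i) (Frobenius.) Let $F$ be analytic and integrable, and let $F(z)\ne0$. There is an analytic diffeomorphism $\Phi$ from a neighborhood $W$ of $z$ onto an open ball whose first component $f$ satisfies $\nabla f=\lambda F$ on $W$, with $\lambda$ analytic and positive. These charts define an analytic foliation of codimension one on $\{F\ne0\}$.*

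*(ii) (Haefliger [12]; see also [5, Chapter VII].) An analytic foliation of codimension one, on a manifold that need not be compact, has no smooth closed transversal curve that is homotopic to a point.*

*(iii) (Łojasiewicz inequality [4, Theorem 3.1].) Let $\mathcal C$ be compact, convex and semialgebraic. Let $\psi$ be analytic near $\bar x\in\mathcal C$, with $\psi(\bar x)=0$ and $-\nabla\psi(\bar x)\in N_{\mathcal C}(\bar x)$. There are $\theta\in[1/2,1)$ and $c>0$ such that $|\psi(z)|^\theta\le c\|\nabla\psi(z)+\nu\|$ for all $z\in\mathcal C$ near $\bar x$ and all $\nu\in N_{\mathcal C}(z)$.*

The potential $f$ in item (i) is only local. The following notion will take the place of a global one.

**Definition 3.** A *descent path* of $F$ is a continuous path $\xi$, made of finitely many $C^1$ pieces, such that $\langle F(\xi(s)),\xi'(s)\rangle<0$ on each piece, endpoints included. The operator is *acyclic* if it has no closed descent path.

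Gradients are acyclic. The matrix $M$ maps descent paths of $F_M$ to descent paths of $F$, so $F_M$ is acyclic whenever $F$ is.

**Proposition 3.** *If $n\ge3$ and $F$ is analytic and integrable with isolated zeros, then $F$ is acyclic.*

*Proof.* Suppose $\xi$ is a closed descent path, parametrized periodically. Then $\xi'$ is bounded and $\langle F(\xi),\xi'\rangle$ is bounded above by a negative constant. Let $\tilde\xi=\kappa*\xi$, where $\kappa$ is a smooth probability density supported near $0$. If the support is small enough, continuity of $F$ gives
$$\langle F(\tilde\xi(s)),\tilde\xi'(s)\rangle=\int\kappa(s-t)\,\langle F(\tilde\xi(s)),\xi'(t)\rangle\,dt<0\qquad\text{for all }s.$$
So $\tilde\xi$ is a smooth closed curve in $\{F\ne0\}$ that is transversal to the foliation. Since $n\ge3$, a small perturbation makes it embedded.

The set $\{F\neq0\}$ is the complement of a closed discrete subset in a convex open set of dimension at least three. It is therefore simply connected, which contradicts Theorem 2(ii). ∎

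## 3 Feasible inexact projection

We use the inexact projection of [10].

**Definition 4.** For $u\in\mathcal C$, a vector $v$ and a tolerance $\gamma\ge0$, let
$$\mathcal P^\gamma_{\mathcal C}(u,v):=\{w\in\mathcal C:\ \langle v-w,y-w\rangle\le\gamma\|w-u\|^2\ \ \forall y\in\mathcal C\}.\tag{2}$$

This set grows with $\gamma$, and it equals $\{\mathcal P_{\mathcal C}(v)\}$ when $\gamma=0$. We need two elementary properties, the first of which is in [10].

**Lemma 4.** *Let $x\in\mathcal C$, $\alpha>0$, $0\le\gamma<1$ and $w\in\mathcal P^\gamma_{\mathcal C}(x,x-\alpha q)$. Then:*

*(i) $\alpha\langle q,w-x\rangle\le-(1-\gamma)\|w-x\|^2$, and so $\|w-x\|\le\alpha\|q\|/(1-\gamma)$;*

*(ii) $\|w-\mathcal P_{\mathcal C}(x-\alpha q)\|\le\sqrt\gamma\,\|w-x\|$.*

*Proof.* For (i), take $y=x$ in (2). For (ii), take $y=\mathcal P_{\mathcal C}(x-\alpha q)$ in (2) and add the inequality $\langle x-\alpha q-y,w-y\rangle\le0$. ∎

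## 4 The inexact extragradient method with constant step size

In this section $G$ is an operator that is $L$-Lipschitz on a nonempty compact convex set $\mathcal C$. Later we take $G=F_M$.

**Algorithm 1.**

1. Take $\alpha>0$, $\bar\gamma\in[0,1)$ and $x^1\in\mathcal C$. Set $k=1$.
2. Choose $\gamma_k\in[0,\bar\gamma]$ and compute
$$y^k\in\mathcal P^{\gamma_k}_{\mathcal C}\big(x^k,x^k-\alpha G(x^k)\big),\qquad x^{k+1}\in\mathcal P^{\gamma_k}_{\mathcal C}\big(x^k,x^k-\alpha G(y^k)\big).$$
3. Increase $k$ by one and return to Step 2.

This is the first algorithm of [10], without its summability condition on the tolerances. For $\bar\gamma=0$ it is the classical extragradient method. In this section we assume
$$\alpha L\le1/9,\qquad\bar\gamma\le1/9.\tag{3}$$
These constants are chosen for convenience.

### 4.1 Convergence analysis

Put $d^k:=x^{k+1}-x^k$ and $R(x):=\|x-\mathcal P_{\mathcal C}(x-\alpha G(x))\|$. The function $R$ is continuous on $\mathcal C$ and vanishes exactly on $\mathcal C^*$. Items (i) and (ii) of the next lemma need no monotonicity.

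**Lemma 5.** *Under (3), the following hold for every $k$:*

*(i) $\|y^k-x^k\|\le3\|d^k\|$ and $R(x^k)/2\le\|d^k\|\le2R(x^k)$;*

*(ii) $\alpha\langle G(x^k+sd^k),d^k\rangle\le-\frac49\|d^k\|^2$ for all $s\in[0,1]$;*

*(iii) if $x^*$ is a Minty point, then $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac19\|d^k\|^2$.*

*Proof.* Write $a=\|y^k-x^k\|$, $b=\|x^{k+1}-y^k\|$, $d=\|d^k\|$ and $R=R(x^k)$. Lemma 4(ii) and the nonexpansiveness of $\mathcal P_{\mathcal C}$ give
$$|R-a|\le a/3,\qquad|R-d|\le d/3+a/9.$$
Thus $\frac23a\le R\le\frac43d+\frac19a$, which yields $a\le3d$ and $R\le2d$. Also $\frac23d\le R+\frac19a\le\frac76R$. This proves (i).

By Lemma 4(i), $\alpha\langle G(y^k),d^k\rangle\le-\frac89d^2$. Since $\|x^k+sd^k-y^k\|\le4d$, item (ii) follows from (3).

For (iii), add the three inequalities
$$\begin{aligned}
\langle x^k-\alpha G(y^k)-x^{k+1},\,x^*-x^{k+1}\rangle&\le d^2/9,\\
\langle x^k-\alpha G(x^k)-y^k,\,x^{k+1}-y^k\rangle&\le a^2/9,\\
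\alpha\langle G(y^k),\,x^*-y^k\rangle&\le0.
\end{aligned}$$
The terms containing $G$ sum to $\alpha\langle G(y^k)-G(x^k),x^{k+1}-y^k\rangle\ge-ab/9$. Expanding the other two inner products gives
$$\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2\le-a^2-b^2+\tfrac29(d^2+a^2+ab).$$
Since $d^2\le2(a^2+b^2)$, the right-hand side is at most $-\frac29(a^2+b^2)\le-\frac19d^2$. ∎

If some $d^k$ vanishes, item (i) shows that $x^k$ is a solution and that the sequence is constant from then on. We may therefore assume below that $d^k\ne0$ for all $k$. By item (ii), every finite part of the polygon through the iterates is then a descent path.

**Proposition 6.** *Assume (3). If VIP$(G,\mathcal C)$ has a Minty point, or if $G$ is acyclic, then $d^k\to0$ and $\operatorname{dist}(x^k,\mathcal C^*)\to0$.*

*Proof.* If there is a Minty point, then $d^k\to0$ by Lemma 5(iii).

Let $G$ be acyclic, and suppose that $x^k\to\bar x$ and $d^k\to\bar d\ne0$ along a subsequence. By Lemma 5(ii), $\langle G(\bar x+s\bar d),\bar d\rangle<0$ for all $s\in[0,1]$. Hence every segment in $\mathcal C$ that starts close enough to $\bar x$ and ends close enough to $\bar x+\bar d$ is a descent path. Take large indices $i$ and $l>i+1$ in the subsequence. The polygon $x^{i+1},x^{i+2},\dots,x^l,x^{i+1}$ is then a closed descent path, a contradiction. So $d^k\to0$ here too.

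In both cases $R(x^k)\to0$ by Lemma 5(i), and compactness of $\mathcal C$ finishes the proof. ∎

We can now prove the sufficiency half of the characterization. The summation at the end of the proof is the standard one from [3].

**Theorem 7.** *Let $n\ge3$ and let $F$ be $C^1$ with isolated zeros. Assume that $F$ is quasi-monotone, or that $F$ is analytic and integrable. Let $M\in\mathbb R^{n\times m}$, and let $\mathcal C\subset\mathbb R^m$ be nonempty, compact and convex, with $M\mathcal C\subset U$. Apply Algorithm 1 to VIP$(F_M,\mathcal C)$ under (3). Then $\operatorname{dist}(x^k,\mathcal C^*)\to0$.*

*Suppose in addition that $M$ is injective and, in the integrable case, that $\mathcal C$ is semialgebraic. Then $(x^k)$ converges to a solution.*

*Proof.* Put $G=F_M$. If $F$ is quasi-monotone, it has a Minty point in $M\mathcal C$ by Lemma 1(iii), and any preimage of it in $\mathcal C$ is a Minty point for $G$. If $F$ is analytic and integrable, then $G$ is acyclic by Proposition 3. Proposition 6 now gives the first assertion, together with $d^k\to0$.

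Let $M$ be injective. Only finitely many $x\in\mathcal C$ satisfy $F(Mx)=0$. If all cluster points are among them, then $d^k\to0$ forces convergence. So assume that some cluster point $\bar x\in\mathcal C^*$ has $F(M\bar x)\ne0$.

If $F$ is quasi-monotone, Lemma 1(ii) shows that $\bar x$ is a Minty point. By Lemma 5(iii), $\|x^k-\bar x\|$ is nonincreasing, so it tends to zero.

Now let $F$ be analytic and integrable. Take $W,\Phi,f,\lambda$ from Theorem 2(i) at $M\bar x$, and put $\psi(x):=f(Mx)-f(M\bar x)$. Then $\nabla\psi(x)=\lambda(Mx)G(x)$. We first show that
$$\psi(x^k)\ge0\quad\text{whenever }Mx^k\in W.\tag{4}$$
If $\psi(x^k)<0$, there is $l>k$ with $Mx^l\in W$ and $\psi(x^l)>\psi(x^k)$, because $\bar x$ is a cluster point. The preimage under $\Phi$ of the segment from $\Phi(Mx^l)$ to $\Phi(Mx^k)$ is a descent path of $F$. It closes the descent path $Mx^k,\dots,Mx^l$, contrary to Proposition 3. This proves (4).

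Choose $\varrho>0$ so that $M$ maps the closed ball of radius $2\varrho$ about $\bar x$ into $W$, and so that Theorem 2(iii) holds on that ball. Let $k$ be large and $\|x^k-\bar x\|\le\varrho$. The constants below do not depend on $k$. Put
$$z:=\mathcal P_{\mathcal C}(x^k-\alpha G(y^k)),\qquad\nu:=(x^k-z)/\alpha-G(y^k)\in N_{\mathcal C}(z).$$
By Lemmas 4(ii) and 5(i), the points $x^k,y^k,x^{k+1},z$ lie within $O(\|d^k\|)$ of each other. Hence $\|G(z)+\nu\|=O(\|d^k\|)$. Theorem 2(iii), applied with the normal vector $\lambda(Mz)\nu$, gives $|\psi(z)|^\theta=O(\|d^k\|)$.

Taking $y=z$ in (2) gives
$$\alpha\langle G(y^k),x^{k+1}-z\rangle\le\gamma_k\|d^k\|^2+\langle d^k,z-x^{k+1}\rangle\le\|d^k\|^2.$$
Taylor's formula at $z$ and the Lipschitz continuity of $G$ then yield $\psi(x^{k+1})\le\psi(z)+O(\|d^k\|^2)$. Since $\theta\ge1/2$, we obtain the first of the inequalities
$$\psi(x^{k+1})^\theta\le c\|d^k\|,\qquad\|d^{k+1}\|^2\le c\big(\psi(x^{k+1})-\psi(x^{k+2})\big).$$
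The second follows by integrating Lemma 5(ii). Together with (4), it shows that $\psi(x^{k+1})>0$.

Put $\sigma_k:=\psi(x^k)^{1-\theta}$. Concavity of $s\mapsto s^{1-\theta}$ gives $\|d^{k+1}\|^2\le c'\|d^k\|(\sigma_{k+1}-\sigma_{k+2})$, and therefore
$$2\|d^{k+1}\|\le\|d^k\|+c'(\sigma_{k+1}-\sigma_{k+2}).$$
If $i$ is large and $x^i,\dots,x^l$ lie within $\varrho$ of $\bar x$, summing gives
$$\sum_{k=i}^{l+1}\|d^k\|\le2\|d^i\|+c'\sigma_{i+1}.$$
Since $\bar x$ is a cluster point and $d^k\to0$, we can choose a large $i$ with $\|x^i-\bar x\|+2\|d^i\|+c'\sigma_{i+1}\le\varrho$. By induction all later iterates lie within $\varrho$ of $\bar x$, and $\sum_k\|d^k\|<\infty$. Hence $x^k\to\bar x$. ∎

## 5 Polytopes on which projection methods fail

The counterexamples apply to a larger family of methods than Algorithm 1.

**Definition 5.** A sequence $(x^k)\subset\mathcal C$ is *$\eta$-fine with tolerance $\bar\gamma$* for VIP$(G,\mathcal C)$ if, for every $k$, there are a number $\alpha_k$ and a point $y^k$ in the domain of $G$ with
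$$x^{k+1}\in\mathcal P^{\bar\gamma}_{\mathcal C}\big(x^k,x^k-\alpha_kG(y^k)\big),\qquad0<\alpha_k\le\eta,\qquad\|y^k-x^k\|\le\eta.$$

**Definition 6.** Let $\mathcal C$ be a full-dimensional polytope in the domain of $G$ that contains no zero of $G$. We call $\mathcal C$ a *trap* for $G$ if there are a nonempty open set $\Omega\subset\mathcal C$ and $\varepsilon>0$ with the following property. For every $\bar\gamma\in[0,1)$ there is $\eta>0$ such that every $\eta$-fine sequence with tolerance $\bar\gamma$ and $x^1\in\Omega$ satisfies $\operatorname{dist}(x^k,\mathcal C^*)\ge\varepsilon$ for all $k$.

**Remark 1.** By Lemma 4(i), Algorithm 1 generates $\eta$-fine sequences when $\alpha$ is small. With small steps, so do the projection method ($y^k=x^k$), the proximal point method ($y^k=x^{k+1}$), Popov's method [19] and the reflected gradient method [17].

On a trap, the same is true of the line search method of [10] when its trial steps are small. That method evaluates $G$ at a point $z^k$ between $x^k$ and the trial point, and its step size is at most $\|z^k-x^k\|/\|G(z^k)\|$.

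The next proposition contains the construction. Its idea is that a curved feasible set can add any positive semidefinite matrix to the Jacobian on a plane orthogonal to $G(x_0)$.

**Proposition 8.** *Let $G$ be $C^1$ near $x_0\in\mathbb R^m$, with $G(x_0)\ne0$. Let $e_1,e_2$ be orthonormal vectors orthogonal to $G(x_0)$, and put $A:=(\langle e_i,G'(x_0)e_j\rangle)_{i,j=1,2}$. Suppose there is a symmetric positive semidefinite matrix $S$ such that $B:=A+S$ has non-real eigenvalues with real part $-\beta<0$. Then $G$ has a trap.*

*Proof.* After a rigid motion, $x_0=0$ and $G(0)=\|G(0)\|e_3$, where $e_1,e_2,e_3$ are the first coordinate vectors. Write $x=(u,t,w)\in\mathbb R^2\times\mathbb R\times\mathbb R^{m-3}$. The real Jordan form of $B$ provides a norm $|\cdot|_*$ on $\mathbb R^2$ and a constant $c_*$ with
$$\|v\|\le|v|_*\le c_*\|v\|,\qquad|e^{-sB}v|_*=e^{\beta s}|v|_*.$$
Put $\delta:=e^{-\beta}/3$ and $g(v):=\frac12\langle Sv,v\rangle$.

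*Step 1: the polytope.* For small $r>0$, let $G_r(x):=G(rx)/r$ and $K:=\|G(0)\|/r$. Condition (2) is invariant under dilation. So if $\mathcal C$ is a trap for $G_r$, then $r\mathcal C$ is a trap for $G$. Uniformly on $\|x\|\le2$,
$$G_r(x)-Ke_3-G'(0)x\to0\qquad\text{as }r\to0.\tag{5}$$

For $v\in\mathbb R^2$ with $\|v\|\le1$, define $p(v):=(v,g(v)/K,0)$, and let $D_r$ be the convex hull of these points. Let $\mathcal C$ be a full-dimensional polytope that contains $D_r$ and lies within distance $r^2$ of it. For example, take the convex hull of the cubes of a fine grid that meet $D_r$. For small $r$, the set $\mathcal C$ lies in the ball $\|x\|\le2$ and contains no zero of $G_r$.

By convexity of $g$, the points of $D_r$ satisfy $Kt\ge g(u)$. Moreover $Kr^2\to0$, and $|t|+\|w\|\to0$ uniformly on $\mathcal C$. Combining these facts with (5), we find $\tau=\tau(r)>0$, tending to zero with $r$, such that for all $x=(u,t,w)\in\mathcal C$ and $\|v\|\le1$,
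$$\|u\|\le1+\tau,\qquad\|x-p(v)\|^2\le\|u-v\|^2+\tau,\tag{6}$$
$$\langle G_r(x),x-p(v)\rangle\ge\langle Au,u-v\rangle+g(u)-g(v)-\tau.\tag{7}$$
We may also take $\tau\ge4\|S\|\|B\|/K$.

*Step 2: the solutions.* We claim that, for small $r$,
$$|u|_*\le\delta/2\quad\text{for every solution }(u,t,w)\text{ of VIP}(G_r,\mathcal C).\tag{8}$$
At a solution, the left-hand side of (7) is nonpositive. Suppose (8) fails along a sequence $r\to0$. Passing to a limit, we obtain $\bar u\ne0$ in the unit disc that minimizes $v\mapsto\langle A\bar u,v\rangle+g(v)$ over the disc. The optimality condition says that $A\bar u+S\bar u=B\bar u$ is a real multiple of $\bar u$. This is impossible, since $B$ has no real eigenvalue.

From now on, fix $r$ so small that (8) holds and
$$c_*\big(6\tau e^{4\|A\|}\big)^{1/2}\le\delta':=\delta\min\{1,e^{\beta/2}-1\}.\tag{9}$$

*Step 3: comparison with an expanding spiral.* Fix $\bar\gamma<1$, and let $x^j=(u^j,t^j,w^j)$ be an $\eta$-fine sequence for VIP$(G_r,\mathcal C)$. Below, $o(1)$ denotes terms that tend to zero with $\eta$, uniformly over all such sequences and all indices. By Lemma 4(i), $d^j=x^{j+1}-x^j$ satisfies $\|d^j\|=O(\alpha_j)$.

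Suppose $|u^k|_*\le3\delta$. For $j\ge k$, put
$$s_j:=\sum_{i=k}^{j-1}\alpha_i,\qquad v^j:=e^{-s_jB}u^k,\qquad\zeta^j:=x^j-p(v^j).$$
We use these only while $s_j\le1$. Then $\|v^j\|\le3\delta e^\beta=1$, so $p(v^j)\in\mathcal C$.

Let $s_{j+1}\le1$, and abbreviate $u=u^{j+1}$ and $v=v^{j+1}$. Taking $y=p(v)$ in (2) gives
$$\langle d^j,\zeta^{j+1}\rangle\le-\alpha_j\langle G_r(y^j),\zeta^{j+1}\rangle+\bar\gamma\|d^j\|^2=-\alpha_j\langle G_r(x^{j+1}),\zeta^{j+1}\rangle+\alpha_j\,o(1).$$
Using (7) and $g(u)-g(v)\ge\langle Sv,u-v\rangle$, we obtain
$$\langle d^j,\zeta^{j+1}\rangle\le\alpha_j\big(-\langle Bv,u-v\rangle+\|A\|\|\zeta^{j+1}\|^2+\tau+o(1)\big).$$

The first two coordinates of $p(v^{j+1})-p(v^j)$ equal $-\alpha_jBv+O(\alpha_j^2)$. The third has absolute value at most $\alpha_j\|S\|\|B\|/K$. Since $\|\zeta^{j+1}\|\le4$,
$$\langle p(v^{j+1})-p(v^j),\zeta^{j+1}\rangle\ge\alpha_j\big(-\langle Bv,u-v\rangle-\tau-o(1)\big).$$
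Subtracting the last two inequalities gives
$$\tfrac12\big(\|\zeta^{j+1}\|^2-\|\zeta^j\|^2\big)\le\langle\zeta^{j+1}-\zeta^j,\zeta^{j+1}\rangle\le\alpha_j\big(\|A\|\|\zeta^{j+1}\|^2+2\tau+o(1)\big).$$
For small $\eta$ this implies $\|\zeta^{j+1}\|^2\le e^{4\|A\|\alpha_j}(\|\zeta^j\|^2+5\tau\alpha_j)$. By (6), $\|\zeta^k\|^2\le\tau$. Hence $\|\zeta^j\|^2\le6\tau e^{4\|A\|}$ while $s_j\le1$, and (9) yields
$$|u^j|_*\ge e^{\beta s_j}|u^k|_*-\delta'\qquad\text{whenever }j\ge k\text{ and }s_j\le1.\tag{10}$$

*Step 4: the iterates avoid the solutions.* Reduce $\eta$ so that $\eta\le1/2$ and $c_*\|d^j\|\le\delta$ for all $j$. Call an index $k$ *outer* if $|u^k|_*\ge2\delta$. For an outer index $k$ there are two cases.

- If $|u^k|_*>3\delta$, then $k+1$ is outer.
- If $|u^k|_*\le3\delta$, then (10) gives $|u^j|_*\ge\delta$ as long as $s_j\le1$. The first $j$ with $s_j\ge1/2$, if there is one, has $s_j\le1$. It is outer, because $2\delta e^{\beta/2}-\delta'\ge2\delta$.

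So if the index $1$ is outer, then $|u^j|_*\ge\delta$ for all $j$. By (8), $\operatorname{dist}(x^j,\mathcal C^*)\ge\delta/(2c_*)$ for all $j$.

Finally, let $\Omega:=\{x\in\operatorname{int}\mathcal C:|u|_*>2\delta\}$. This set is nonempty, because $\mathcal C$ is the closure of its interior and contains the points $p(v)$ with $\|v\|=1$. ∎

We now show that the hypothesis of Proposition 8 can be arranged as soon as non-monotonicity and non-integrability occur at the same point.

**Theorem 9.** *Let $F$ be $C^1$ and $F(x_0)\ne0$. Suppose that the form $b(h,h'):=\langle h,F'(x_0)h'\rangle$ on $H:=F(x_0)^\perp$ is not symmetric, and that $b(h,h)<0$ for some $h\in H$. Then:*

*(i) $F_M$ has a trap for some invertible $M$;*

*(ii) the operator $(x,z)\mapsto(F(x),0)$ on $U\times\mathbb R$ has a trap;*

*(iii) if $b$ is negative definite on a two-dimensional subspace of $H$, then $F$ itself has a trap.*

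*Proof.* The set $\{h\in H:b(h,h)<0\}$ is open in $H$, and the kernel of the skew part of $b$ is a proper subspace. So there are $h_1,h_2\in H$ with $b(h_1,h_1)<0$ and $b(h_2,h_1)-b(h_1,h_2)=2$. These vectors are linearly independent. Adding a multiple of $h_1$ to $h_2$, we arrange that $b(h_2,h_1)=1$ and $b(h_1,h_2)=-1$. Put
$$A(\rho):=\begin{pmatrix}\rho\,b(h_1,h_1)&-1\\1&b(h_2,h_2)/\rho\end{pmatrix},\qquad B_0:=\begin{pmatrix}-1&-1\\1&1/2\end{pmatrix}.$$
The eigenvalues of $B_0$ are $(-1\pm i\sqrt7)/4$. For large $\rho$, the matrix $B_0-A(\rho)$ is diagonal with nonnegative entries. Every positive multiple of $A(\rho)$ then satisfies the matrix hypothesis of Proposition 8.

(i) Let $M$ be invertible, with first two columns $\sqrt\rho\,h_1$ and $h_2/\sqrt\rho$. At $M^{-1}x_0$, the value of $F_M$ is nonzero and orthogonal to the first two coordinate vectors. The corresponding block of the Jacobian is $A(\rho)$, so Proposition 8 applies.

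(ii) For $s>0$, the vectors $(h_1,-\langle h_1,h_2\rangle/s)$ and $(h_2,s)$ are orthogonal to each other and to $(F(x_0),0)$. Let $n_1$ and $n_2$ be their norms. After normalization they give the matrix $A(n_2/n_1)/(n_1n_2)$. Since $n_2/n_1\to\infty$ as $s\to\infty$, Proposition 8 applies for large $s$.

(iii) The pairs that span a plane on which $b$ is negative definite form a nonempty open subset of $H\times H$. The nonzero polynomial $b(h,h')-b(h',h)$ cannot vanish on all of it. So some such plane has an orthonormal basis in which the matrix $A$ of $b$ is not symmetric. Choose $\beta>0$ so small that $S:=-\beta I-(A+A^\top)/2$ is positive semidefinite. Then $A+S$ is $-\beta I$ plus a nonzero skew matrix, and Proposition 8 applies. ∎

## 6 The characterization

To state the converse in a strong form, we use a weak notion of success. Say that the classical extragradient method *succeeds* on VIP$(G,\mathcal C)$ if there are arbitrarily small step sizes for which, from every starting point in $\mathcal C$, at least one cluster point of the iterates is a solution. By Remark 1, it does not succeed on a trap.

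**Theorem 10.** *Let $n\ge3$ and let $F:U\to\mathbb R^n$ have isolated zeros. Assume that $F$ is analytic, or that $F$ is $C^1$ and nowhere integrable. The following statements are equivalent.*

*(a) $F$ is quasi-monotone or integrable.*

*(b) For every matrix $M\in\mathbb R^{n\times m}$ and every nonempty compact convex $\mathcal C$ with $M\mathcal C\subset U$, each sequence generated by Algorithm 1 for VIP$(F_M,\mathcal C)$ under (3) satisfies $\operatorname{dist}(x^k,\mathcal C^*)\to0$. If $M$ is injective and $\mathcal C$ is semialgebraic, the sequence converges to a solution.*

*(c) The classical method succeeds on VIP$(F_M,\mathcal C)$ for every invertible $M$ and every polytope $\mathcal C$ with $M\mathcal C\subset U$.*

*(d) The classical method succeeds for the operator $(x,z)\mapsto(F(x),0)$ on every polytope in $U\times\mathbb R$.*

*If (a) fails, then $F_M$ has a trap for some invertible $M$, and so does the operator in (d).*

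*Proof.* If $F$ is integrable, then it is analytic by assumption. So (a) implies (b) by Theorem 7. Clearly (b) implies (c) and (d).

Suppose (a) fails. Let $V$ be the set of $x\in U$ such that $F(x)\ne0$ and $\langle h,F'(x)h\rangle<0$ for some $h\perp F(x)$. By Lemma 1(i), $V$ is nonempty. It is also open, because at a nearby point $x'$ we can use the projection of $h$ onto $F(x')^\perp$.

The set $\{\Theta\ne0\}$ is dense in $U$. This is the definition of nowhere integrable, and for analytic $F$ it follows from $\Theta\not\equiv0$ and the identity theorem. Choose $x_0\in V$ with $\Theta(x_0)\ne0$. Theorem 9(i) and (ii) provide the two traps, so (c) and (d) both fail. ∎

**Remark 2.** Let $F$ be as in Theorem 10 and not integrable. Suppose that, at some point with $F(x)\neq0$, the Jacobian is negative definite on a two-dimensional subspace of $F(x)^\perp$. This condition is also open in $x$. The same proof, with Theorem 9(iii), then gives a trap for $F$ in its original coordinates.

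For a generic operator, only the classical hypothesis remains.

**Corollary 11.** *Let $n\ge3$ and let $F_0:U\to\mathbb R^n$ be $C^1$. For Lebesgue almost every $(Q,q)\in\mathbb R^{n\times n}\times\mathbb R^n$, the operator $F(x)=F_0(x)+Qx+q$ has the following property: each of (b), (c) and (d) holds if and only if $F$ is pseudo-monotone.*

*Proof.* For fixed $x$, the quantity $\Theta_{123}(x)$ is a polynomial in $(Q,q)$. It is not the zero polynomial, because $F(x)$ and $F'(x)$ can be prescribed arbitrarily. Letting $x$ range over a countable dense set shows that $F$ is nowhere integrable for almost every $(Q,q)$.

By the theorems of Sard and Fubini, for almost every $(Q,q)$ the Jacobian is nonsingular at every zero of $F$. The zeros are then isolated, and quasi-monotonicity coincides with pseudo-monotonicity by Lemma 1(ii). Apply Theorem 10. ∎

For affine operators with a nonsingular matrix, the test is explicit.

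**Corollary 12.** *Let $n\ge3$, $U=\mathbb R^n$ and $F(x)=Qx+q$ with $Q$ nonsingular. Each of (b), (c) and (d) holds if and only if $Q$ is symmetric or $Q+Q^\top$ is positive semidefinite.*

*Proof.* If $\langle h,Qh\rangle<0$, then $s\mapsto\langle F(sh),h\rangle$ passes from positive to negative values. So $F$ is quasi-monotone exactly when $Q+Q^\top$ is positive semidefinite. Since $F$ is onto, it is integrable exactly when the form $\langle h,Qh'\rangle$ is symmetric on every hyperplane. As $n\ge3$, any two vectors lie in a common hyperplane, so this means $Q=Q^\top$. ∎

Finally, consider several copies of one operator that are coupled only through the constraints. Here we need no analyticity, no condition on the zeros and no change of variables.

**Corollary 13.** *Let $F:U\to\mathbb R^n$ be $C^1$, and define $G(x_1,\dots,x_6):=(F(x_1),\dots,F(x_6))$. If $F$ is monotone or a gradient, then Algorithm 1 under (3) satisfies $\operatorname{dist}(x^k,\mathcal C^*)\to0$ on every nonempty compact convex $\mathcal C\subset U^6$. Otherwise $G$ has a trap.*

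*Proof.* If $F$ is monotone, every solution of VIP$(G,\mathcal C)$ is a Minty point. If $F$ is a gradient, then $G$ is acyclic. Proposition 6 covers both cases.

Otherwise there are $x,v$ with $\langle v,F'(x)v\rangle<0$, and $y,a,a'$ with $\langle a,F'(y)a'\rangle\ne\langle a',F'(y)a\rangle$. Since $F'(y)\ne0$, we may move $y$ slightly so that $F(y)\ne0$. At the point $(x,x,x,x,y,y)$, the vectors
$$(v,-v,0,0,\varepsilon a,-\varepsilon a),\qquad(0,0,v,-v,\varepsilon a',-\varepsilon a')$$
are orthogonal to the nonzero value of $G$. The matrix of the Jacobian form on these two vectors is $2\langle v,F'(x)v\rangle I+O(\varepsilon^2)$, and it is not symmetric for $\varepsilon\ne0$. Apply Theorem 9(iii) with small $\varepsilon$. ∎

## 7 Examples

The first example shows that the integrable case of Theorem 7 is not covered by the Minty condition.

**Example 1.** The operator $F(x)=-e^{x_1}x$ on $\mathbb R^n$, $n\ge3$, is analytic and integrable, has one zero, and is not a gradient. A Minty point $x^*$ in the unit ball would need both $x_1^*\ge1$ and $x_1^*\le-1$, so there is none. By Theorem 7, Algorithm 1 under (3) still converges to a solution on the ball.

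The next two examples show that the integrable case needs both the hypothesis on the zeros and analyticity. In both we identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and take $\mathcal C=\{(u,0):|u|\le1\}$.

**Example 2.** Let $F(u,t)=((-1+i)u,0)$. This is the linear part of the first test operator in [10], with one variable added. It is analytic and integrable, but it vanishes on a line.

Run the classical method with any $\alpha>0$ from a point with $|u|=1$. The first projection is $e^{-i\phi}u$, where $\tan\phi=\alpha/(1+\alpha)$ and $0<\phi<\pi/4$. The second point to be projected is $u(1+\alpha(1-i)e^{-i\phi})$. Its modulus exceeds one, because $\operatorname{Re}((1-i)e^{-i\phi})>0$. So all iterates lie on the unit circle. The circle contains no solution, since $F$ has a nonzero tangential component there.

**Example 3.** Let $\chi_1,\chi_2$ be $C^\infty$ functions with $\chi_1=0$ on $[0,1/2]$, $\chi_1(1)=1$, $\chi_2=1$ near $0$, and $\chi_2=0$ on $[1/3,\infty)$. Put
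$$F(u,t)=\big((-1+i\chi_1(|u|))\,u,\ \chi_2(|u|)\big).$$
This operator is $C^\infty$ and has no zeros. For $|u|<1/2$, its curl is tangent to the horizontal circles about the $t$-axis and hence orthogonal to $F$. For $|u|>1/3$, its curl is vertical while $F$ is horizontal. So $F$ is integrable. It agrees with Example 2 on the unit circle, so the method fails in the same way.

## 8 Conclusions

For analytic operators with isolated zeros in dimension at least three, the extragradient method with small steps works on all polytopes and in all linear coordinates for only two reasons. Either the operator is quasi-monotone, and the distance to a Minty point decreases, or it is integrable, and the descent path through the iterates cannot close up. Feasible inexact projections with a small fixed tolerance do not change this class. Any convergence condition for small steps that admits other such operators must therefore depend on the feasible set or on the inner product.

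Two cases are not classified here. One is that of non-analytic operators that are integrable on some open set, beyond what Proposition 6 and Theorem 9 give. The other is that of fixed coordinates without a slack variable, when the Jacobian has at most one negative direction on each hyperplane $F(x)^\perp$. Proposition 8 gives a necessary condition in that case, and we do not know whether it is sufficient for affine operators.
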